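# Sparse and Low-Rank Tensor Decomposition without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a low-rank tensor whose entries have been sparsely and adversarially corrupted. Shah, Rao and Tang proved exact recovery under incoherence conditions. We replace incoherence by the minimum Hamming distance of the factor spans, and give a deterministic polynomial-time algorithm that succeeds whenever the degree of the corruption is less than half that distance. This contains their recovery theorem, and the threshold is exactly optimal. We then treat generic $n\times n\times n$ tensors of any rank $r\le(2-\epsilon)n$, including overcomplete ones. For these we correct, in polynomial time, a corruption of degree $\Omega(\epsilon^2n)$ together with $\Omega(\epsilon^2n^2/r)$ arbitrarily placed errors in every slice. Neither guarantee depends on coherence or conditioning.

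## 1 Introduction

Many latent variable models are learned by factoring a low-rank moment tensor [1], and a few gross errors can ruin the factorization. This leads to the problem of splitting an observed tensor $\boldsymbol Z=\boldsymbol X+\boldsymbol Y$ into a low-rank part $\boldsymbol X$ and a sparse part $\boldsymbol Y$. Shah, Rao and Tang [18] solve it by applying convex matrix decomposition [5] to contractions of $\boldsymbol Z$, followed by Leurgans' algorithm [13]. For rank $r$ and dimension $n$, their degree criterion allows corruptions of degree at most $O(\sqrt{n/r})$. (Degrees are defined in Section 1.2.)

Better bounds are available. Applied to contractions or slices, the matrix results of [10, 17] allow a degree, or a number of errors per fiber, of order $n/r$ when incoherence is best possible. The Tucker methods of [4, 7] allow $O(n/r^3)$ errors per fiber. For orthogonal factors, [2] allows corrupted blocks of side $O((n/r)^{2/3})$. A constant fraction of errors can be tolerated when their locations are random; see [8] and the references there. All these results need incoherence, and they become vacuous when a single slice of $\boldsymbol X$ is multiplied by a large enough constant. Linear-algebraic recovery has been studied for orthogonal tensors under structured noise patterns [16].

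In this paper we dispense with incoherence. Our results are as follows.

- **The optimal threshold.** Any corruption of degree less than half the minimum distance can be removed in polynomial time (Theorem 3.1). This covers every instance of [18, Theorem 3.1], and no algorithm achieves a larger threshold (Proposition 3.3). For generic factors the tolerated degree is $(n-r)/2$, in place of $O(n/r)$.
- **Overcomplete tensors and scattered errors.** For generic factors of rank $r\le(2-\epsilon)n$, we tolerate degree $\Omega(\epsilon^2n)$ plus $\Omega(\epsilon^2n^2/r)$ scattered errors per slice (Theorem 3.4). The overcomplete case was left open in [18]. Our rank range matches the best we know of for decomposing *uncorrupted* generic tensors [11].

We build on several existing ideas. Sørensen, Kanatsoulis and Sidiropoulos [19] find the subspace common to several matrices by intersecting their column spaces. Their method suffices for our first step when every component appears in every slice, and we add a greedy search for the general case. For overcomplete tensors we use the Koszul flattenings of Landsberg and Ottaviani [12], whose generic rank was analyzed by Kothari, Moitra and Wein [11]. We show that these flattenings also locate errors. Locating errors by elimination and then treating them as erasures is familiar from the decoding of known linear codes [15]; here the code is unknown. Our treatment of scattered errors combines the CUR formula, used for robust PCA in [3], with random sampling and voting in the spirit of [9].

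### 1.1 Problem Setup

We write tensors in bold, $[n]=\{1,\dots,n\}$, and $\|x\|_0$ for the number of non-zero entries of $x$. The column and row spaces of a matrix $M$ are $\operatorname{col}M$ and $\operatorname{row}M$. Let

$$\boldsymbol X=\sum_{l=1}^r u_l\otimes v_l\otimes w_l\in\mathbb R^{n_1\times n_2\times n_3},$$

where the factors are non-zero and absorb any weights. Let $U,V,W$ be the matrices with columns $u_l,v_l,w_l$, and put $\mathcal U=\operatorname{col}U$ and $\mathcal W=\operatorname{col}W$. Fixing the middle index at $j$ gives the slice

$$X_j=\sum_{l=1}^r v_l(j)\,u_lw_l^T. \tag{1}$$

The slices $Y_j$ and $Z_j$ are defined likewise. Our first theorem uses the following assumption, which is weaker than its counterpart in [18].

**Assumption 1.1.** Each of $U$ and $W$ has linearly independent columns.

A property holds for *generic* factors if it holds for all $(U,V,W)$ outside the zero set of some non-zero polynomial. The corruption $\boldsymbol Y$ may always depend on $\boldsymbol X$. Arithmetic is exact throughout.

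### 1.2 Distance and Degree

Let $I_j$ and $K_j$ index the non-zero rows and columns of $Y_j$. As in [18], we project the support of $\boldsymbol Y$ along modes 3 and 1:

$$\Omega^{(3)}=\{(i,j):i\in I_j\},\qquad \Omega^{(1)}=\{(j,k):k\in K_j\}.$$

Let $\deg_3(\boldsymbol Y)$ and $\deg_1(\boldsymbol Y)$ be the maximum degrees of these bipartite graphs. We call the larger of the two the *degree* $d(\boldsymbol Y)$.

The *minimum distance* $\delta(U)$ is the smallest value of $\|x\|_0$ over non-zero $x\in\operatorname{col}U$. Put $\delta(\boldsymbol X)=\min\{\delta(U),\delta(V),\delta(W)\}$. A generic $n\times r$ matrix with $r\le n$ has distance $n-r+1$.

For comparison we recall the parameters of [18]:

- $\mu(\Omega)$ is the largest spectral norm of a matrix supported on $\Omega$ with entries in $[-1,1]$.
- $\zeta(U,V)$ is the largest absolute entry of a matrix $UA^T+BV^T$ of spectral norm at most 1.
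- $\operatorname{inc}(\boldsymbol X)$ is the largest length of the projection of a coordinate vector onto one of the three factor spans.

Theorem 3.1 of [18] gives exact recovery when $U,V,W$ all have independent columns and

$$\mu(\Omega^{(3)})\,\zeta(U,V)\le\tfrac16,\qquad \mu(\Omega^{(1)})\,\zeta(V,W)<\tfrac16. \tag{2}$$

The degree charges a fiber with one error as much as a fiber with many. For $n\times n\times n$ tensors we therefore introduce a finer measure. Let $a_{ij}$ count the non-zero entries in row $i$ of $Y_j$, let $b_{jk}$ count those in column $k$, and let

$$\phi(x)=\min\{1,rx/n\}.$$

The *weighted degree* $d_r(\boldsymbol Y)$ is the largest row or column sum of the two matrices $(\phi(a_{ij}))$ and $(\phi(b_{jk}))$. It is subadditive in $\boldsymbol Y$. If every slice of $\boldsymbol Y$, in all three modes, has at most $t$ non-zero entries, then

$$d_r(\boldsymbol Y)\le\min\{d(\boldsymbol Y),\ rt/n\}. \tag{3}$$

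## 2 Algorithm for Decomposition up to Half the Distance

The algorithm has one integer parameter $\tau$. In this section we suppose that Assumption 1.1 and the following transversality conditions hold.

**(T1)** For all $j,j'$, we have $\mathcal U\cap(\operatorname{col}Y_j+\operatorname{col}Y_{j'})=\{0\}$ and $\mathcal W\cap(\operatorname{row}Y_j+\operatorname{row}Y_{j'})=\{0\}$.

**(T2)** No non-zero vector lies in $\operatorname{col}Y_j$ for more than $\tau$ indices $j$, and the same holds for $\operatorname{row}Y_j$. Every $v_l$ has more than $\tau$ non-zero entries.

For non-empty $T\subseteq[n_2]$, let $\mathcal C_T=\bigcap_{j\in T}\operatorname{col}Z_j$. Our first lemma combines a classical rank additivity fact [14] with a variant of the intersection identity in [19].

**Lemma 2.1.** *We have $\mathcal C_T=\mathcal U_T\oplus\mathcal E_T$, where*

$$\mathcal U_T=\operatorname{span}\{u_l:T\subseteq\operatorname{supp}v_l\},\qquad \mathcal E_T=\bigcap_{j\in T}\operatorname{col}Y_j.$$

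*Proof.* By (T1), the row spaces of $X_j$ and $Y_j$ meet trivially, so their kernels sum to $\mathbb R^{n_3}$. Write any $x$ as $x'+x''$ with $Y_jx'=0$ and $X_jx''=0$. Then $X_jx=Z_jx'$ and $Y_jx=Z_jx''$. Hence $\operatorname{col}Z_j=\operatorname{col}X_j+\operatorname{col}Y_j$, and the sum is direct by (T1).

Now let $c\in\mathcal C_T$, and write $c=x_j+y_j$ in this direct sum for each $j\in T$. The vector $x_j-x_{j'}=y_{j'}-y_j$ vanishes by (T1). Thus $c\in\bigl(\bigcap_{j\in T}\operatorname{col}X_j\bigr)\oplus\mathcal E_T$, and the reverse inclusion is clear.

By (1) and Assumption 1.1, $\operatorname{col}X_j$ is spanned by those $u_l$ with $v_l(j)\ne0$. Since the $u_l$ are independent, these spaces intersect in $\mathcal U_T$. □

If $|T|>\tau$, then $\mathcal E_T=\{0\}$, so $\mathcal C_T$ contains only true directions. However, when $V$ has zeros, the sets $T$ that reveal a given component can be exponentially rare. Algorithm 1 finds them by growing $T$ for as long as $\mathcal C_T$ contains something new.

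---

**Algorithm 1** Decomposition by greedy intersection

1. **Input:** tensor $\boldsymbol Z$ and integer $\tau$.
2. Set $\hat{\mathcal U}=\{0\}$. For each $j\in[n_2]$, set $\mathcal F=\{0\}$ and repeat the following while $\mathcal F\ne\operatorname{col}Z_j$:
   - Set $T=\{j\}$. For $j'=1,\dots,n_2$ in turn, add $j'$ to $T$ if $\mathcal C_{T\cup\{j'\}}\not\subseteq\mathcal F$.
   - Replace $\mathcal F$ by $\mathcal F+\mathcal C_T$. If $|T|>\tau$, also replace $\hat{\mathcal U}$ by $\hat{\mathcal U}+\mathcal C_T$.
3. Run step 2 on the transposed slices to obtain $\hat{\mathcal W}$.
4. Choose matrices $P,Q$ with kernels $\hat{\mathcal U},\hat{\mathcal W}$. For each $j$, set
$$\hat Y_j=Z_jQ^T\,(PZ_jQ^T)^-\,PZ_j,$$
where $M^-$ is any matrix satisfying $MM^-M=M$.
5. **Output:** $\hat{\boldsymbol Y}$ and $\hat{\boldsymbol X}=\boldsymbol Z-\hat{\boldsymbol Y}$.

---

**Lemma 2.2.** *Under Assumption 1.1, (T1) and (T2), Algorithm 1 returns $(\boldsymbol X,\boldsymbol Y)$.*

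**Remark** Step 4 is Wedderburn's rank reduction formula [6]. If $V$ also has independent columns, Leurgans' algorithm [13] applied to $\hat{\boldsymbol X}$ returns the factors.

The supplementary material gives two further procedures. Algorithm 2 replaces Algorithm 1 at large rank, where the factor spans may fill the whole space. Algorithm 3 is a preprocessing step that removes scattered errors.

### 2.1 Computational Complexity

Let all dimensions be at most $n$. For each $j$, step 2 makes at most $n$ rounds, each involving $O(n)$ subspace operations. Algorithm 1 therefore uses $O(n^6)$ arithmetic operations. With the parameters of Theorem 3.4, Algorithm 2 uses $2^{O(1/\epsilon)}n^5$ operations. Algorithm 3 uses $O(n^3r^3\log(n/\eta))$ operations for failure probability $\eta$. The powers of $n$ are higher than in [18], but the output is exact and no convex program is solved.

## 3 Main Results

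We state the guarantees here and prove them in the supplementary material.

**Theorem 3.1.** *Let $\boldsymbol Z=\boldsymbol X+\boldsymbol Y$, where $\boldsymbol X$ satisfies Assumption 1.1. If*

$$2\deg_3(\boldsymbol Y)<\delta(U),\qquad 2\deg_1(\boldsymbol Y)<\delta(W),\qquad d(\boldsymbol Y)\le\tau<\min_l\|v_l\|_0,$$

*then Algorithm 1 returns $(\boldsymbol X,\boldsymbol Y)$. In particular, it succeeds whenever*

$$2\,d(\boldsymbol Y)<\delta(\boldsymbol X),$$

*for any integer $\tau$ with $d(\boldsymbol Y)\le\tau<\delta(\boldsymbol X)$.*

The incoherence conditions imply these hypotheses.

**Lemma 3.2.** *Condition (2) implies*

$$36\deg_3(\boldsymbol Y)\le\min\{\delta(U),\delta(V)\},\qquad 36\deg_1(\boldsymbol Y)\le\min\{\delta(V),\delta(W)\}.$$

*Hence Theorem 3.1, with $\tau=\delta(V)-1$, covers every instance of [18, Theorem 3.1]. Moreover, $\delta(\boldsymbol X)\ge\operatorname{inc}(\boldsymbol X)^{-2}$.*

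Thus $d(\boldsymbol Y)\operatorname{inc}(\boldsymbol X)^2<1/2$ suffices, whereas [18, Corollary 3.4] requires $d(\boldsymbol Y)\operatorname{inc}(\boldsymbol X)<1/12$. At the first degree beyond our threshold, the decomposition can fail to be unique.

**Proposition 3.3.** *Call $\boldsymbol X\in\mathbb R^{n\times n\times n}$ ambiguous at degree $d$ if $\boldsymbol X+\boldsymbol Y=\boldsymbol X'+\boldsymbol Y'$, where $\boldsymbol Y,\boldsymbol Y'$ have degree at most $d$, and $\boldsymbol X'\neq\boldsymbol X$ is obtained by changing the signs of some rows of $U$ and $W$. (Such changes preserve rank, distance and incoherence.)*

*(a) For all positive integers $r,\delta$ with $r\delta\le n$, some rank-$r$ tensor with independent factors and $\delta(\boldsymbol X)=\operatorname{inc}(\boldsymbol X)^{-2}=\delta$ is ambiguous at degree $\lceil\delta/2\rceil$.*

*(b) Every non-zero $\boldsymbol X$ is ambiguous at degree $\lceil n/2\rceil$.*

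**Remark** For generic factors with $r\le n$, Theorem 3.1 tolerates degree $d=\lfloor(n-r)/2\rfloor$. By part (b), this is asymptotically optimal whenever $r=o(n)$. Such a corruption can occupy $nd^2$ entries, which is then asymptotically a quarter of the tensor.

Our second theorem drops Assumption 1.1 and also allows scattered errors.

**Theorem 3.4.** *Let $0<\epsilon\le1$ and $1\le r\le(2-\epsilon)n$. For generic $U,V,W\in\mathbb R^{n\times r}$, and for every $\boldsymbol Y$ with*

$$d_r(\boldsymbol Y)\le\frac{\epsilon^2n}{2000},$$

*the pair $(\boldsymbol X,\boldsymbol Y)$ can be computed from $\boldsymbol Z,r,\epsilon$ with probability at least $1-\eta$, using $2^{O(1/\epsilon)}n^5+O(n^6\log(n/\eta))$ operations. The algorithm is deterministic when $r>n/2$.*

*In particular, $\boldsymbol Y$ may be the sum of a tensor of degree at most $\epsilon^2n/4000$ and a tensor with at most $\epsilon^2n^2/(4000r)$ non-zero entries in each slice of each mode.*

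The theorem follows from Theorem 3.1 and two lemmas, one for large rank and one for small rank. Both concern $n\times n\times n$ tensors.

**Lemma 3.5.** *Let $p,d\ge1$ be integers, let $q=2p+1$, and suppose*

$$(p+2)\lceil r/q\rceil+qd\le n,\qquad (q-1)(2d+1)<n.$$

*For generic factors, Algorithm 2 returns $(\boldsymbol X,\boldsymbol Y)$ for every $\boldsymbol Y$ with $d(\boldsymbol Y)\le d$.*

**Lemma 3.6.** *Let $r\le n/2$. Suppose that any $r$ rows of $U$ are independent, that the same holds for $W$, and that $V$ has no zero entry. If $d_r(\boldsymbol Y)\le n/2000$, then with probability at least $1-\eta$, Algorithm 3 returns $\boldsymbol X+\boldsymbol Y''$ with $d(\boldsymbol Y'')\le0.11n$.*

**Remarks** 1) We have not optimized the constants in Theorem 3.4. At full rank $r=n$, Lemma 3.5 with $p=2$ already allows degree $\lfloor(n-16)/25\rfloor$.

2) For fixed $\epsilon$, the linear bound on $d_r(\boldsymbol Y)$ has the optimal order, by Proposition 3.3(b) and (3). We do not claim that $n^2/r$ is optimal for scattered errors alone.

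3) Our guarantee for scattered errors needs general position, so [10, 17] still cover some non-generic incoherent instances that we do not. Like [18], we prove no stability under dense noise.

## 4 Extensions

The analysis of Algorithm 1 carries over directly to several other settings.

1) **Higher order tensors:** Partitioning the modes into three groups gives a third order tensor whose factors are tensor products of the original ones. Theorem 3.1 applies to it, with distances and degrees computed for the grouped indices.

2) **Sparsity in unknown bases:** Assumption 1.1, (T1) and (T2) are preserved when every slice $Z_j$ is replaced by $AZ_jB$, for fixed invertible $A,B$. Algorithm 1 therefore separates the transformed tensors without knowing $A$ or $B$, even if the transformed corruption is dense.

3) **Other fields:** The proofs of Lemmas 2.1 and 2.2 and Theorem 3.1 use no norms or inequalities between field elements. They hold over any field.

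# Supplementary Material

## 1 Algorithms for Large Rank and Scattered Errors

We first recall the Koszul flattening [11, 12]. Let $q=2p+1$, $N=\binom qp$ and $h=\binom{2p}p$. For $S\subseteq[q]$, let $e_S$ be the wedge product of the coordinate vectors indexed by $S$, in increasing order. For $z\in\mathbb R^q$, define an $N\times N$ matrix $L(z)$, indexed by the $p$-subsets of $[q]$, by

$$e_S\wedge z\wedge e_{S'}=L(z)_{S,S'}\,e_{[q]}.$$

It is linear in $z$ and satisfies $L(z)^T=(-1)^pL(z)$.

Identify $\omega\in\Lambda^{p+1}\mathbb R^q$ with the vector in $\mathbb R^N$ whose $S$-entry is the coefficient of $e_{[q]}$ in $e_S\wedge\omega$. The column and row spaces of $L(z)$ then both equal

$$\mathcal M(z)=z\wedge\Lambda^p\mathbb R^q,$$

which has dimension $h$ when $z\ne0$. Let $g\in\mathbb R^N$ be the coordinate vector indexed by $\{2,\dots,p+1\}$, and let $f=L(e_1)g$. Under our identification, $f=e_{[p+1]}$.

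For a tuple $J=(j_1,\dots,j_q)$ of distinct slice indices, define the $nN\times nN$ matrix

$$\Phi_J(\boldsymbol Z)=\sum_{t=1}^qZ_{j_t}\otimes L(e_t),$$

where $\otimes$ denotes the Kronecker product. Its columns are indexed by pairs $(k,S)$.

---

**Algorithm 2** Error correction with Koszul flattenings

1. **Input:** $\boldsymbol Z,p,d$.
2. For each $j$, fix $2d+1$ tuples $J$ that start with $j_1=j$ and are otherwise pairwise disjoint.
3. Say that $J$ *marks* $k$ if $\operatorname{row}\Phi_J(\boldsymbol Z)$ contains a vector $y\otimes f$ with $y_k\ne0$. Let $\hat K_j$ consist of the indices marked by more than $d$ of the tuples for $j$.
4. For each $j$ and each $k\in\hat K_j$:
   - Choose a tuple $J$ for $j$ with $k\notin\hat K_{j_2}\cup\dots\cup\hat K_{j_q}$.
   - Let $\hat{\mathcal D}$ be the span of the columns $(k',S)$ of $\Phi_J(\boldsymbol Z)$ with $k'\notin\hat K_{j_1}\cup\dots\cup\hat K_{j_q}$.
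   - Solve $\Phi_J(\boldsymbol Z)(e_k\otimes g)-y\otimes f\in\hat{\mathcal D}$ for $y$, and use $y$ as column $k$ of $\hat Y_j$.
5. **Output:** $\hat{\boldsymbol Y}$, with all other columns zero, and $\hat{\boldsymbol X}=\boldsymbol Z-\hat{\boldsymbol Y}$.

---

**Algorithm 3** Removal of scattered errors

1. **Input:** $\boldsymbol Z,r,\eta$. Put $m=\lceil13\ln(2n^3/\eta)\rceil$.
2. **Column pass.** For each entry $(i,j,k)$, let $x$ be column $k$ of $Z_j$, and run $m$ independent trials:
   - Independently draw a uniform $j'\in[n]$ and two uniform $2r$-subsets $R,S\subseteq[n]$.
   - If $Z_{j'}[R,S]\,\xi=x_R$ is solvable, take any solution and vote for the value $Z_{j'}[i,S]\,\xi$. Otherwise abstain.

   After all trials for all entries, overwrite each entry for which some value received more than $m/2$ votes with that value.
3. **Row pass.** Apply step 2 to the result, with modes 1 and 3 exchanged.
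4. **Output:** the resulting tensor.

---

## 2 Proofs

**Proof of Lemma 2.2.** Fix $j$ in step 2. Every round ends with $\mathcal C_T\subseteq\operatorname{col}Z_j$ and $\mathcal C_T\not\subseteq\mathcal F$. The update therefore increases $\dim\mathcal F$, and the loop terminates. We show that each round preserves

$$\hat{\mathcal U}\subseteq\mathcal U,\qquad \mathcal F\subseteq\hat{\mathcal U}+\operatorname{col}Y_j. \tag{4}$$

If $|T|>\tau$, then $\mathcal C_T=\mathcal U_T$ by Lemma 2.1 and (T2). This space is added to both $\mathcal F$ and $\hat{\mathcal U}$, so (4) is preserved.

Suppose $|T|\le\tau$. We claim that $\mathcal U_T\subseteq\mathcal F$ before the update. If not, some $u_l\notin\mathcal F$ has $T\subseteq\operatorname{supp}v_l$. When any $j'\in\operatorname{supp}v_l$ was examined, the current set $T'\subseteq T$ satisfied $u_l\in\mathcal C_{T'\cup\{j'\}}$, so $j'$ was added. This gives $|T|\ge\|v_l\|_0>\tau$, a contradiction. The update thus replaces $\mathcal F$ by $\mathcal F+\mathcal E_T$. Since $\mathcal E_T\subseteq\operatorname{col}Y_j$, (4) is again preserved.

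At termination,

$$\operatorname{col}X_j\subseteq\operatorname{col}Z_j=\mathcal F\subseteq\hat{\mathcal U}+\operatorname{col}Y_j.$$

Both $\operatorname{col}X_j$ and $\hat{\mathcal U}$ lie in $\mathcal U$, which meets $\operatorname{col}Y_j$ trivially. Hence $\operatorname{col}X_j\subseteq\hat{\mathcal U}$. Every $u_l$ lies in some $\operatorname{col}X_j$, so step 2 ends with $\hat{\mathcal U}=\mathcal U$. By symmetry, $\hat{\mathcal W}=\mathcal W$.

In step 4 we have $PX_j=0$ and $X_jQ^T=0$. If $Y_j=0$, the formula returns zero. Otherwise write $Y_j=AB^T$ with $A,B$ of full column rank. By (T1), $PA$ and $QB$ also have full column rank. Put $M=PZ_jQ^T=(PA)(QB)^T$. Cancelling $PA$ on the left and $(QB)^T$ on the right of $MM^-M=M$ gives $(QB)^TM^-(PA)=I$. Therefore

$$\hat Y_j=A\,(QB)^TM^-(PA)\,B^T=Y_j.\qquad\square$$

**Proof of Theorem 3.1.** Every vector in $\operatorname{col}Y_j+\operatorname{col}Y_{j'}$ is supported on $I_j\cup I_{j'}$, which has at most $2\deg_3(\boldsymbol Y)<\delta(U)$ elements. Such a vector lies in $\mathcal U$ only if it is zero.

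If a vector has a non-zero $i$th coordinate and lies in $\operatorname{col}Y_j$, then $i\in I_j$. This happens for at most $\deg_3(\boldsymbol Y)\le\tau$ indices $j$.

The same two arguments apply to row spaces. Hence (T1) and (T2) hold, and Lemma 2.2 applies. The final assertion follows from $\|v_l\|_0\ge\delta(V)$. □

**Proof of Lemma 3.2.** Placing ones on the edges at a vertex of maximum degree shows that $\mu(\Omega^{(3)})\ge\sqrt{\deg_3(\boldsymbol Y)}$.

Take a unit vector $x\in\operatorname{col}U$ with $\|x\|_0=\delta(U)$. The matrix $xe_1^T$ has the form $UA^T$, has spectral norm 1, and has an entry of magnitude at least $\delta(U)^{-1/2}$. So $\zeta(U,V)\ge\delta(U)^{-1/2}$, and similarly $\zeta(U,V)\ge\delta(V)^{-1/2}$. Squaring the first inequality in (2) gives the first bound, and the second is proved in the same way.

Finally, every coordinate of a unit vector in a factor span has magnitude at most $\operatorname{inc}(\boldsymbol X)$. Such a vector has at least $\operatorname{inc}(\boldsymbol X)^{-2}$ non-zero coordinates. □

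**Proof of Proposition 3.3.** For sign vectors $\alpha,\beta,\gamma\in\{\pm1\}^n$, define

$$\boldsymbol X'_{ijk}=-\alpha_i\gamma_k\boldsymbol X_{ijk},$$

$$\boldsymbol Y_{ijk}=-2\boldsymbol X_{ijk}\,\mathbf 1[\alpha_i=\beta_j=\gamma_k],\qquad \boldsymbol Y'_{ijk}=2\boldsymbol X_{ijk}\,\mathbf 1[\alpha_i=-\beta_j=\gamma_k].$$

Both $\boldsymbol X+\boldsymbol Y$ and $\boldsymbol X'+\boldsymbol Y'$ equal $-\boldsymbol X$ where the three signs agree, and equal $\boldsymbol X$ elsewhere. If $\boldsymbol X\ne0$, we can ensure $\boldsymbol X'\ne\boldsymbol X$ by replacing $\gamma$ with $-\gamma$ if necessary. In either projection of either corruption, all neighbors of a given vertex have the same sign. Choosing the sign vectors as balanced as possible proves (b).

For (a), let $u_l=v_l=w_l$ be the indicator vector of $B_l$, where $B_1,\dots,B_r$ are disjoint sets of size $\delta$. Then $\delta(\boldsymbol X)=\operatorname{inc}(\boldsymbol X)^{-2}=\delta$. Balance the signs within each $B_l$. The neighbors of a vertex now lie in one sign class of one block, so there are at most $\lceil\delta/2\rceil$ of them. □

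**Proof of Theorem 3.4.** We use Lemmas 3.5 and 3.6, which are proved below.

Suppose $r\le n/2$. Generic factors satisfy the hypotheses of Lemma 3.6, so with probability at least $1-\eta$, Algorithm 3 leaves a corruption of degree at most $0.11n$. Since $\delta(U)=\delta(W)=n-r+1>n/2$ and $\|v_l\|_0=n$, Algorithm 1 with $\tau=n-1$ then recovers $\boldsymbol X$, by Theorem 3.1.

Suppose $r>n/2$. Then $\phi(1)>1/2$, so $d(\boldsymbol Y)\le2d_r(\boldsymbol Y)$. As $d(\boldsymbol Y)$ is an integer, it is at most $d:=\lfloor\epsilon^2n/120\rfloor$. If $d=0$, there is no corruption. Otherwise take $p=\lceil6/\epsilon\rceil$, so that $12/\epsilon\le q\le15/\epsilon$. Then

$$\frac{p+2}q=\frac12+\frac3{2q}\le\frac12+\frac\epsilon8,\qquad p+2\le qd\le\frac{\epsilon n}8.$$

It follows that

$$(p+2)\lceil r/q\rceil+qd\le\Bigl(\frac12+\frac\epsilon8\Bigr)(2-\epsilon)n+2qd\le\Bigl(1-\frac\epsilon4\Bigr)n+\frac{\epsilon n}4=n.$$

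Also $(q-1)(2d+1)\le3qd<n$, so Lemma 3.5 applies. Algorithm 2 performs $O(nd)$ eliminations on matrices of size $O(n2^q)$, which gives the stated cost.

The last assertion of the theorem follows from (3) and subadditivity. □

For Lemma 3.5 we need a variant of the generic rank additivity proved in [11, Theorem 2.4]. The extra summand $\mathbb R^s\otimes f$ is what allows errors to be located.

**Lemma S.1.** *If $s\ge(p+2)\lceil r/q\rceil$, then for generic $x_1,\dots,x_r\in\mathbb R^s$ and $z_1,\dots,z_r\in\mathbb R^q$, the sum*

$$\mathbb R^s\otimes f+\sum_{l=1}^rx_l\otimes\mathcal M(z_l) \tag{5}$$

*is direct and has dimension $s+rh$.*

*Proof.* The dimension is the rank of a matrix whose entries are polynomials in the $x_l,z_l$, and it never exceeds $s+rh$. It therefore suffices to give one example attaining this value.

Deleting summands preserves directness, so we may assume that $q$ divides $r$. Split the components into groups of $q$, and support the vectors $x_l$ of each group on a separate block of $p+2$ coordinates. The sum (5) splits along these blocks and the unused coordinates. This reduces us to the case $r=q$, $s=p+2$.

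Choose $x_1,\dots,x_q$ so that any $p+2$ of them are independent. Let $G$ be a $q\times q$ matrix with all minors non-zero, such as a Cauchy matrix. Define a basis $z_1,\dots,z_q$ by $e_t=\sum_lG_{lt}z_l$.

The wedge products $z_T$ with $|T|=p+1$ form a basis of $\Lambda^{p+1}\mathbb R^q$, and those with $l\in T$ form a basis of $\mathcal M(z_l)$. Moreover, $f=\sum_Tf_Tz_T$, where each $f_T$ is a minor of $G$ and so is non-zero. Suppose that

$$y\otimes f+\sum_l\sum_{T\ni l}c_{l,T}\,x_l\otimes z_T=0.$$

Comparing coefficients of $z_T$ gives $f_Ty+\sum_{l\in T}c_{l,T}x_l=0$ for every $T$. Thus $y\in\operatorname{span}\{x_l:l\in T\}$ for every $T$. As $T$ ranges over the $(p+1)$-subsets of $[p+2]$, these spans are the coordinate hyperplanes of the basis $x_1,\dots,x_{p+2}$. Hence $y=0$, and then all $c_{l,T}$ vanish. □

**Proof of Lemma 3.5.** For a tuple $J$, put $z_l=(v_l(j_1),\dots,v_l(j_q))$. We require the conclusion of Lemma S.1 for every $J$ and every $R\subseteq[n]$ with $|R|\ge n-qd$, both with $x_l=u_l|_R$ and with $x_l=w_l|_R$. These are finitely many generic conditions, and none involves $\boldsymbol Y$.

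Fix $J$. The sets $I=\bigcup_tI_{j_t}$ and $K=\bigcup_tK_{j_t}$ have size at most $qd$. Let $\mathcal D=\sum_lu_l\otimes\mathcal M(z_l)$. Factor $L(z_l)=P_lQ_l^T$, where the columns of each of $P_l,Q_l$ form a basis of $\mathcal M(z_l)$. By (1),

$$\Phi_J(\boldsymbol X)=AB^T,\qquad A=[u_1\otimes P_1,\dots,u_r\otimes P_r],\quad B=[w_1\otimes Q_1,\dots,w_r\otimes Q_r],$$

and $\operatorname{col}A=\mathcal D$. We record three facts.

*(a) The columns $(k,S)$ of $\Phi_J(\boldsymbol Z)$ with $k\notin K$ span $\mathcal D$.* The matrix $\Phi_J(\boldsymbol Y)$ vanishes on these columns. The corresponding rows of $B$ form a matrix of full column rank, by the generic condition for $W$ with $R=[n]\setminus K$.

*(b) If $y\otimes f\in\operatorname{col}\Phi_J(\boldsymbol Z)$, then $\operatorname{supp}y\subseteq I$.* Restrict to the rows whose first index lies in $R=[n]\setminus I$. There $\Phi_J(\boldsymbol Y)$ vanishes, so $y|_R\otimes f\in\sum_lu_l|_R\otimes\mathcal M(z_l)$. Directness of (5) gives $y|_R=0$.

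*(c) If $k\notin K_{j_2}\cup\dots\cup K_{j_q}$, then*

$$\Phi_J(\boldsymbol Z)(e_k\otimes g)-(Y_{j_1}e_k)\otimes f\in\mathcal D.$$

Indeed, only the term $t=1$ contributes to $\Phi_J(\boldsymbol Y)(e_k\otimes g)$. The displayed vector therefore equals $\Phi_J(\boldsymbol X)(e_k\otimes g)$.

*Locating the errors.* Transposing all slices exchanges $U$ with $W$ and $I_j$ with $K_j$, and turns $\Phi_J(\boldsymbol Z)$ into $(-1)^p\Phi_J(\boldsymbol Z)^T$. To prove $\hat K_j=K_j$, it thus suffices to show that step 3, with column spaces in place of row spaces, returns $I_j$.

If $i\notin I_j$, then by (b) a tuple for $j$ can mark $i$ only if it contains some $j'\ne j$ with $i\in I_{j'}$. There are at most $d$ such indices $j'$, and each occurs in at most one tuple. So $i$ is marked at most $d$ times.

If $i\in I_j$, choose $k$ with $\boldsymbol Y_{ijk}\ne0$. At most $d$ tuples contain an index $j'\ne j$ with $k\in K_{j'}$. For each of the remaining tuples, (a) and (c) give $(Y_je_k)\otimes f\in\operatorname{col}\Phi_J(\boldsymbol Z)$. So $i$ is marked at least $d+1$ times.

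*Correcting the errors.* We now know that $\hat K_j=K_j$ for all $j$. The count just made shows that the tuple required in step 4 exists. By (a), $\hat{\mathcal D}=\mathcal D$, and by (c), $y=Y_je_k$ is a solution. It is the only solution, because the generic condition with $R=[n]$ gives $\mathcal D\cap(\mathbb R^n\otimes f)=\{0\}$. □

**Proof of Lemma 3.6.** We first analyze one pass under the weaker hypothesis $d_r(\boldsymbol Y)\le n/100$. We claim that, with probability at least $1-\eta/2$, the column pass has both of these properties:

- **(P1)** Every column with at most $n/(20r)$ errors becomes correct.
- **(P2)** In every column with at most $n/10$ errors, all correct entries remain correct.

Consider one trial for $(i,j,k)$. Write $x=x^\circ+y$, where $x^\circ\in\mathcal U$ is the true column, and put $b=\|y\|_0$. Call a row index *dirty* if that row of $Y_{j'}$ is non-zero on $S$. Call a column index dirty if that column of $Y_{j'}$ is non-zero on $R$. A fixed row index $i'$ is dirty with probability at most

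$$\frac1n\sum_{j'}\min\Bigl\{1,\frac{2r\,a_{i'j'}}n\Bigr\}\le\frac{2d_r(\boldsymbol Y)}n\le0.02,$$

and this event is independent of $R$. Likewise, a fixed column index is dirty with probability at most $0.02$, independently of $S$. We obtain the following bounds, where the middle two use Markov's inequality and $|R|=|S|=2r$.

| Event | Failure probability at most |
|---|---|
| $E_1$: row $i$ is not dirty | $0.02$ |
| $E_2$: at least $r$ indices of $R$ are neither dirty nor in $\operatorname{supp}y$ | $0.04+2b/n$ |
| $E_3$: at least $r$ indices of $S$ are not dirty | $0.04$ |
| $E_4$: $y_R=0$ | $2rb/n$ |

On $E_1\cap E_2$, any vote cast is correct. Indeed, if $\xi$ is a solution, then $X_{j'}[\,\cdot\,,S]\,\xi$ lies in $\mathcal U$ and agrees with $x^\circ$ on $r$ coordinates, by $E_2$. Any $r$ rows of $U$ are independent, so the two vectors are equal. By $E_1$, the vote is $x_i^\circ$.

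On $E_3\cap E_4$, a vote is cast. Indeed, any $r$ columns of $X_{j'}$ span $\mathcal U$, by (1) and the hypotheses on $V$ and $W$. The non-dirty columns of $Z_{j'}[R,S]$ therefore span the restriction of $\mathcal U$ to $R$, which contains $x_R=x_R^\circ$.

Consequently, if $b\le n/10$, a wrong vote has probability at most $0.26$. If $b\le n/(20r)$, a correct vote has probability at least $0.7$. By Hoeffding's inequality, a given entry violates (P1) or (P2) with probability at most $e^{-0.08m}\le\eta/(2n^3)$. A union bound proves the claim. By symmetry, it also holds for the row pass.

Now assume $d_r(\boldsymbol Y)\le cn$ with $c=1/2000$. Condition on (P1) and (P2) for the column pass, and let $\boldsymbol Y'$ be the corruption it leaves, with counts $a'_{ij}$ and $b'_{jk}$. By (P1), every column that is still corrupted has $\phi(b_{jk})>1/20$. Hence

$$\deg_1(\boldsymbol Y')\le20cn=n/100. \tag{6}$$

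New errors can appear only in columns that had more than $n/10$ errors. Let $s_j$ be the number of such columns in slice $j$, and let $s_{ij}\le s_j$ count the original errors of row $i$ in those columns. Then $\sum_is_{ij}\ge s_jn/10$. Since $\phi$ is non-decreasing and concave with $\phi(0)=0$, for $s_j>0$ we have

$$cn\ge\sum_i\phi(s_{ij})\ge\frac{\phi(s_j)}{s_j}\sum_is_{ij}\ge\frac n{10}\,\phi(s_j).$$

Thus $\phi(s_j)\le10c$ for every $j$. By (P2), $a'_{ij}\le a_{ij}+s_j$, and so $\phi(a'_{ij})\le\phi(a_{ij})+10c$. Every row and column sum of $(\phi(a'_{ij}))$ is therefore at most $11cn$. Together with (6), this gives $d_r(\boldsymbol Y')\le n/100$, so the claim applies to the row pass.

Condition on the success of that pass too. By (6), every row of every slice $Y'_j$ has at most $n/100$ errors. The row pass therefore creates no new errors, and $\deg_1(\boldsymbol Y'')\le n/100$. Every row it leaves corrupted has $\phi(a'_{ij})>1/20$, so

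$$\deg_3(\boldsymbol Y'')\le20\cdot11cn=0.11n.$$

The two passes fail with total probability at most $\eta$. □
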